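\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\lb}{\mathsf b}
\newcommand{\lc}{\mathsf e}

\begin{document}
\title[Excess entropy and block covariance spectra]{Excess entropy and the non-integer block covariance spectrum of finite-energy sequences}
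\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10, 94A17; Secondary 60J10, 47A10, 62M15.}
\keywords{overlapping windows, Green--Kubo covariance, excess entropy, causal states, finite energy, spectral rigidity.}

\begin{abstract}
The covariance operator of overlapping \(k\)-block sums of an independent sequence has integer spectrum, and most of this spectrum survives for Markov chains. We show that, for stationary finite-energy sequences on a finite alphabet, the failure of integrality measures memory. Let \(D_k\) be the mean-square distance from the spectrum to the integers, under the spectral measure at a randomly observed word. Covariances are taken over \(k^2+1\) windows, which requires no mixing, or in the Green--Kubo limit when the dependence between \(k\)-blocks has subexponential range. We prove that, uniformly in \(n\),
\[
1+H(X_1,\ldots,X_n)-nh\ \asymp\ 1+\sum_{k\ge1}\min(k,n)D_k,
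\]
where \(h\) is the entropy rate. Thus \(\sum D_k\) converges, and the excess entropy is finite if and only if \(\sum kD_k\) converges. For mixing sequences the spectral measures tend to an explicit law on the integers, determined by the causal states. Under subexponential range and continuous dependence on the past, we also prove that the sequence is Markov of finite order if and only if the eigenvalues of all its Green--Kubo operators, taken together, have no accumulation point.
\end{abstract}

\maketitle

\section{Introduction}

Let \((X_t)_{t\in\Z}\) be a stationary sequence with values in a finite alphabet. Word counts, serial tests and empirical entropies are all built from sums
\[
\sum_{t=1}^N f(X_t,\ldots,X_{t+k-1})
\]
over overlapping windows. The variance per window of such a sum is a quadratic form in \(f\). Relative to the law of a single window, it is represented by a self-adjoint operator \(B_k\), which in the limit \(N\to\infty\) is the Green--Kubo covariance operator.

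For independent letters, the Green--Kubo operator has spectrum \(\{0,1,\ldots,k\}\). This fact lies behind the serial test of Good \cite{Good}; see Alhakim \cite{A04} and Alhakim, Kawczak and Molchanov \cite{AKM}. Alhakim \cite{A26} recently proved that the eigenvalues \(1,\ldots,k-1\) persist for Markov chains, and found the rest of the spectrum in the reversible case. That paper ends by proposing to relate the spectral decomposition to the excess entropy of a process, to its causal states, and to the length of its memory. These questions are mainly of interest for processes that are not known to be Markov, where the exact identities of \cite{A26} are unavailable.

We establish all three relations for sequences of \emph{finite energy}: every letter has conditional probability bounded away from zero, given all other coordinates. This condition implies neither mixing nor ergodicity. Any stationary sequence acquires it after passing through an arbitrarily small amount of independent noise.

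The main result compares a spectral quantity with an entropic one. The first is the mean-square distance \(D_k\) from the spectrum of \(B_k\) to the integers, with eigenvalues weighted as they are seen from a typical word. The second is the conditional mutual information
\[
\iota_k=I(X_1;X_{k+1}\mid X_2,\ldots,X_k).
\]
Theorem~\ref{T:main} bounds each by an exponentially weighted local average of the other, up to explicit small errors. It applies to every finite-energy sequence when \(N\) is subexponential in \(k\), and to the Green--Kubo operator itself when the dependence between \(k\)-blocks has subexponential range. For \(N\ge k^2\) it gives
\begin{equation}\label{E:intro}
\text{the excess entropy is finite}
\quad\Longleftrightarrow\quad
\sum_{k\ge1}kD_k<\infty ,
\end{equation}
and it shows that \(\sum D_k\) is always finite. In this sense the integer spectrum is asymptotically universal. For mixing sequences, Theorem~\ref{T:limit} computes the limiting weight of each integer from the conditional laws of the future given the past and of the past given the future.

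Exact integrality is much more restrictive. Suppose that the range is subexponential and that the next letter depends continuously on the past. Theorem~\ref{T:rigid} gives a dichotomy. Either the sequence is a Markov chain of finite order, and the eigenvalues of all the Green--Kubo operators lie in finitely many translates of \(\Z\); or those eigenvalues accumulate at one of the points \(1,2,3\). This is a converse to the integer-eigenvalue theorem of \cite{A26}, and it uses neither eigenfunctions nor multiplicities.

The classical model for \eqref{E:intro} is Gaussian. A nondeterministic stationary Gaussian sequence has finite information between past and future exactly when its partial autocorrelations satisfy \(\sum k\alpha_k^2<\infty\). This is one form of the strong Szeg\H{o} theorem; see Ibragimov and Rozanov \cite{IR} and Bingham \cite{Bingham}. For excess entropy on discrete alphabets, see Grassberger \cite{Grassberger}, Crutchfield and Feldman \cite{CF}, and D\k{e}bowski \cite{Debowski}. An analogy between incremental observables and entropy increments is pointed out in \cite{A26b}. Radaelli, Landi, Modi and Binder \cite{RLMB} showed that the Fisher information of a finite-order chain is eventually affine in the block length, and Riechers \cite{Riechers} found that Fisher information rates and entropy rates relax on common time scales. Those two works treat a fixed parametric family, whereas we consider all block observables at once. The limit in Theorem~\ref{T:limit} is akin to the pure point spectral measure of the lamplighter group, which is a limit of spectra of de Bruijn graphs \cite{GZ,GLN}.

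Section~2 sets up the operators and recalls the Markov case. The results are stated in Section~3 and proved in Section~4. Section~5 treats a two-state chain observed with noise, and binary autoregressions, where the Green--Kubo series converges although the excess entropy can be infinite.

\section{Background and notation}

\subsection{Words and entropy}

The alphabet \(A\) has \(a\ge2\) letters. We write \(X_i^j=(X_i,\ldots,X_j)\), and similarly for subwords. The probability of a word \(w\) of length \(|w|\) is
\[
[w]=\PP(X_1^{|w|}=w).
\]
Throughout the paper, \(X\) is stationary and has \emph{finite energy}: for some \(c_0>0\),
\begin{equation}\label{E:FE}
\PP(X_0=x\mid X_t,\ t\ne0)\ge c_0\quad\text{a.s.},\qquad x\in A.
\end{equation}
Put \(\theta=1-c_0\). By the chain rule, any configuration on \(n\) sites has conditional probability between \(c_0^n\) and \(\theta^n\), given any collection of other coordinates. We use this repeatedly without comment.

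With natural logarithms, let
\[
h_k=H(X_k\mid X_1^{k-1}),\qquad h=\lim_k h_k,\qquad \iota_k=h_k-h_{k+1}.
\]
Then \(\iota_k\) is the conditional mutual information of the introduction, and
\begin{equation}\label{E:excess}
H(X_1^n)-nh=\sum_{k=1}^n(h_k-h)=\sum_{k\ge1}\min(k,n)\,\iota_k .
\end{equation}
The limit \(\mathbf E\in[0,\infty]\) of \eqref{E:excess} is the \emph{excess entropy}. It equals the mutual information between past and future \cite{CF}.

\subsection{Block covariance operators}

Let \(\pi_k\) be the law of \(X_1^k\). We regard \(L^2(\pi_k)\) as the space of real functions of \(X_1^k\), and all norms and inner products are those of \(L^2(\PP)\). Let \(\Pi_k=\E(\,\cdot\mid X_1^k)\), and let \(U\) be the shift that replaces each \(X_t\) by \(X_{t+1}\). For a \emph{horizon} \(N\in\{2,3,\ldots\}\cup\{\infty\}\), set
\[
\sigma_N(f,g)=\sum_{n\in\Z}\omega(n)\Cov(f,U^ng),
\qquad \omega(n)=\Bigl(1-\frac{|n|}N\Bigr)_+ .
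\]
For finite \(N\) we have \(\sigma_N(f,f)=N^{-1}\Var(\sum_{t=1}^NU^tf)\). For \(N=\infty\) we obtain the Green--Kubo series. The form \(\sigma_N\) is represented on \(L^2(\pi_k)\) by a nonnegative operator \(B_{k,N}\), which annihilates constants and satisfies
\begin{equation}\label{E:B}
B_{k,N}f=\sum_{n\in\Z}\omega(n)\,\Pi_kU^nf\qquad\text{if }\E f=0.
\end{equation}

To handle infinite horizons, define
\begin{gather*}
\psi_k(n)=\max_{v,w\in A^k}\left|\frac{\PP(X_1^k=v,\ X_{n+1}^{n+k}=w)}{[v][w]}-1\right|,\\
\tau_k=\sum_{n\ge0}\min\{1,\psi_k(n)\}.
\end{gather*}
Both are nondecreasing in \(k\). If \(\tau_k<\infty\), the Green--Kubo series converges absolutely on \(L^2(\pi_k)\).

\begin{definition}
A sequence of horizons \((N_k)\) is \emph{admissible} if \(\min\{N_k,\tau_{3k}\}\) is finite for every \(k\) and is \(e^{o(k)}\). The process has \emph{subexponential range} if \(\tau_k=e^{o(k)}\).
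\end{definition}

Two choices are of main interest. The horizons \(N_k=k^2+1\) are admissible for every process. The horizons \(N_k=\infty\) are admissible for processes of subexponential range. These include all processes with summable \(\psi\)-mixing coefficients, for which \(\tau_k=O(k)\). Once the horizons are fixed, we write \(B_k=B_{k,N_k}\).

\subsection{The Markov case: a brief recap}

Take \(N=\infty\). The incremental space of \cite{A26} is
\[
\mathcal I_m=\{g\in L^2(\pi_m):\ \E(g\mid X_1^{m-1})=\E(g\mid X_2^m)=0\}.
\]
Suppose that \(X\) is Markov of order less than \(m\), that \(g\in\mathcal I_m\), and that \(k\ge m\). A translate of \(g\) that extends beyond the window \([1,k]\) is annihilated by \(\Pi_k\). Hence the block sum
\[
\widehat g=g+Ug+\cdots+U^{\ell-1}g,\qquad \ell=k-m+1,
\]
satisfies \(B_k\widehat g=\ell\,\widehat g\). Differences of translates are \emph{coboundaries} \(G-UG\), and these are null vectors of \(\sigma_\infty\).

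Under \eqref{E:FE}, the dimension of \(\mathcal I_m\) is \((a-1)^2a^{m-2}\) for \(m\ge2\), whatever the process. Information about memory must therefore come from the action of \(B_k\) on these spaces.

\section{Main results}

The functions \(e_w=[w]^{-1/2}\one\{X_1^k=w\}\), \(w\in A^k\), form an orthonormal basis of \(L^2(\pi_k)\). Entropy is governed by typical words, so we average their spectral measures according to the law of the observed word.

\begin{definition}[Density of states and integrality defect]
Let \(\nu_k\) be the probability measure given by
\[
\int\varphi\,d\nu_k=\sum_{w\in A^k}[w]\,\langle\varphi(B_k)e_w,e_w\rangle .
\]
The \emph{integrality defect} is
\[
D_k=\int\dist(\lambda,\Z)^2\,d\nu_k(\lambda).
\]
\end{definition}

The support of \(\nu_k\) is \(\Spec B_k\), so \(D_k=0\) exactly when every eigenvalue is an integer. If \(\pi_k\) is uniform, then \(\nu_k\) is the empirical distribution of the eigenvalues.

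\begin{theorem}[The defect measures conditional information]\label{T:main}
Let \(X\) be a stationary finite-energy sequence on a finite alphabet, and let the horizons be admissible. There are \(C<\infty\) and \(\kappa\in(0,1)\) such that, for all \(k\ge1\),
\begin{align}
D_k&\le C\Bigl(\sum_{j\ge1}\kappa^{|j-k|}\iota_j+\kappa^k+N_k^{-2}\Bigr),\label{E:upper}\\
\iota_k&\le C\Bigl(\sum_{j\ge k}\kappa^{j-k}D_j+\kappa^k\Bigr).\label{E:lower}
\end{align}
The constants depend only on \(c_0\) and on a subexponential upper bound for \(\min\{N_k,\tau_{3k}\}\).
\end{theorem}

\begin{corollary}[Excess entropy]\label{C:excess}
Under the hypotheses of Theorem~\ref{T:main}, suppose that \(N_k\ge k^2\). Then, with constants independent of \(n\ge1\),
\[
1+H(X_1^n)-nh\ \asymp\ 1+\sum_{k\ge1}\min(k,n)D_k .
\]
In particular \(\sum D_k<\infty\), and \(\mathbf E<\infty\) if and only if \(\sum kD_k<\infty\).
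\end{corollary}

To obtain the corollary, multiply \eqref{E:upper} and \eqref{E:lower} by \(\min(k,n)\) and sum over \(k\). Then use \eqref{E:excess} and the bound
\[
\sum_k\min(k,n)\kappa^{|j-k|}\le C\min(j,n).
\]
The last two assertions are the cases \(n=1\) and \(n\to\infty\).

Since \(D_k\to0\), the measures \(\nu_k\) concentrate near the integers. To describe their limit, put \(q_0^\pm=1\) and
\begin{align*}
q_n^+&=\E\sum_{w\in A^n}\PP(X_1^n=w\mid X_t,\ t\le0)^2,\\
q_n^-&=\E\sum_{w\in A^n}\PP(X_1^n=w\mid X_t,\ t>n)^2 .
\end{align*}
Let \(T^+\) and \(T^-\) be independent, with \(\PP(T^\pm\ge n)=q_n^\pm\). The conditional law of the future given the past is the causal state of the process \cite{SC}. Thus \(T^+\) is distributed as the length of initial agreement between two futures drawn independently from the same random causal state. The variable \(T^-\) has the same meaning in reversed time.

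\begin{theorem}[Limiting spectral law]\label{T:limit}
Under the hypotheses of Theorem~\ref{T:main}, suppose that \(N_k\to\infty\) and that \(X\) is mixing in the sense of ergodic theory. Then \(\nu_k\) converges weakly to the probability measure \(\nu\) on \(\{0,1,2,\ldots\}\) with
\[
\nu\{\ell\}=\frac1\ell\,\PP(1+T^-+T^+=\ell),\qquad \ell\ge1 .
\]
\end{theorem}

Theorem~\ref{T:main} cannot separate finite memory from very rapidly decaying memory, because of its error term \(\kappa^k\). The next theorem makes that distinction.

\begin{theorem}[Spectral characterization of finite memory]\label{T:rigid}
Let \(X\) be a stationary finite-energy sequence on a finite alphabet, of subexponential range. Suppose that each \(\PP(X_0=y\mid X_t,\ t<0)\) has a version that is continuous in the past. Put
\[
\Sigma=\bigcup_{k\ge1}\Spec B_{k,\infty}.
\]
The following are equivalent.
\begin{enumerate}
\item[(i)] \(X\) is a Markov chain of some finite order.
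\item[(ii)] \(\Sigma\) is contained in finitely many translates of \(\Z\).
\item[(iii)] \(\Sigma\) has no accumulation point in \(\mathbb R\).
\item[(iv)] None of \(1,2,3\) is an accumulation point of \(\Sigma\).
\end{enumerate}
Moreover, for a chain of order at most \(r\), where \(r\ge1\),
\begin{equation}\label{E:recursion}
\Spec B_{k+1,\infty}\subset\{0,1\}\cup(1+\Spec B_{k,\infty}),\qquad k\ge r.
\end{equation}
\end{theorem}

\begin{remark}[Additive terms are necessary]\label{R:walk}
Consider the stationary walk on \(\Z/3\Z\) with steps \(0,1,2\) of probabilities \(5/14\), \(6/14\), \(3/14\). Its nontrivial eigenvalues \(\lambda\) satisfy \(\operatorname{Re}\lambda=|\lambda|^2=1/28\). Hence \(B_{1,\infty}\) acts on centered functions as the scalar \((1-|\lambda|^2)/|1-\lambda|^2=1\). By \eqref{E:recursion}, every \(D_k\) vanishes, although \(\iota_1>0\). So the additive terms in \eqref{E:lower} and Corollary~\ref{C:excess} cannot simply be deleted, and an integer spectrum does not force independence.
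\end{remark}

\section{Proofs of the main results}

The constants \(C<\infty\), \(c>0\) and \(\kappa\in(0,1)\) may change from line to line. They never depend on \(k\) or on the words involved. We may assume that \(k\) is large, since \(D_k\le1/4\) and \(\iota_k\le\log a\). Time reversal preserves \eqref{E:FE}, \(h_k\) and \(\psi_k\). Every estimate at the right end of a window therefore has a mirror image at the left end.

\subsection{Approximate diagonalization}

Call \(g\) \emph{localized on the interval} \(S\) if it is centered, depends on at most \(3k\) consecutive coordinates, and satisfies
\[
|g|\le C[u]^{-1/2}\one\{X_S=u\}
\]
for some word \(u\). Such a function has \(\|g\|\le C\).

\begin{lemma}\label{L:local}
\textup{(a)} If \(g\) vanishes outside \(\{X_S=u\}\), then
\[
\|\Pi_kg\|\le\theta^{|S\setminus[1,k]|/2}\|g\|.
\]
\textup{(b)} Let \(g\) be localized on \(S\). Let \(\mathcal N\) be a set of at most \(2N_k\) integers \(n\), each satisfying \(|(S+n)\setminus[1,k]|\ge k/4\). Then
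\[
\sum_{n\in\mathcal N}\|\Pi_kU^ng\|\le C\kappa^k .
\]
\end{lemma}

\begin{proof}
Part (a) follows from \((\Pi_kg)^2\le\PP(X_S=u\mid X_1^k)\,\Pi_k(g^2)\).

In (b) we may assume that \(|S|\ge k/4\). Each term is at most \(C\theta^{k/8}\), by (a). If \(g\) is a function of \(X_{n_0+1}^{n_0+3k}\), then centering also gives
\[
|\Pi_kU^ng|\le\psi_{3k}(|n+n_0|)\,\E|g|\le C\theta^{k/8}\psi_{3k}(|n+n_0|).
\]
The sum is therefore at most \(C\theta^{k/8}\min\{N_k,\tau_{3k}\}\).
\end{proof}

For \(v\in A^m\), let \(d_v=e_v-\Pi_{m-1}e_v\). The translate \(U^{k+n-m}d_v\) ends \(n\) sites beyond the window.

\begin{lemma}\label{L:entropy}
For \(1\le n\le m\le k\),
\[
\sum_{v\in A^m}[v]\,\|\Pi_kU^{k+n-m}d_v\|^2\le2\theta^{n-1}(h_m-h_{k+n}).
\]
\end{lemma}

\begin{proof}
Write \(v=v'y\) with \(y\in A\), and let \(S=[k+n-m+1,\,k+n-1]\). The conditional expectation of \(U^{k+n-m}d_v\) given \(X_1^{k+n-1}\) is
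\[
[v]^{-1/2}\one\{X_S=v'\}\bigl(P_y-P'_y\bigr),
\]
where \(P_y=\PP(X_{k+n}=y\mid X_1^{k+n-1})\) and \(P'_y=\PP(X_{k+n}=y\mid X_S)\). By Lemma~\ref{L:local}(a), the sum is at most \(\theta^{n-1}\E\sum_y(P_y-P'_y)^2\). The expected relative entropy of \(P\) with respect to \(P'\) is \(h_m-h_{k+n}\), so Pinsker's inequality completes the proof.
\end{proof}

We now expand \(e_w\) by the inclusion--exclusion formula that gives exact incremental components in \cite{A26b,A26}. Put \(L=\lfloor k/8\rfloor\) and
\[
E_{s,t}=\E(\,\cdot\mid X_{s+1}^{k-t}),\qquad
\Delta_{s,t}=E_{s,t}-E_{s+1,t}-E_{s,t+1}+E_{s+1,t+1}.
\]
Given \(w\in A^k\) and \(0\le s,t<L\), we use the abbreviations
\[
v=w_{s+1}^{k-t},\qquad m=k-s-t,\qquad \ell=s+t+1 .
\]
Then \(E_{s,t}e_w=([w]/[v])^{1/2}U^se_v\) and \([w]/[v]\le\theta^{\ell-1}\). It follows that
\begin{equation}\label{E:gv}
\Delta_{s,t}e_w=\Bigl(\frac{[w]}{[v]}\Bigr)^{1/2}U^sg_v,
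\qquad
g_v=d_v-\Bigl(\frac{[v]}{[v_2^m]}\Bigr)^{1/2}Ud_{v_2^m}.
\end{equation}
The function \(g_v\) is localized on \([2,m-1]\). By the symmetry of \(\Delta_{s,t}\), it also has the mirror image of this representation. Let \(\widehat g_v=\sum_{i=0}^{\ell-1}U^ig_v\).

\begin{proposition}\label{P:diag}
Let \(\varphi\) be \(1\)-Lipschitz, with \(|\varphi|\le1\) and \(\varphi(0)=0\). Then
\[
\sum_{w\in A^k}[w]\,\Bigl\|\varphi(B_k)e_w-\sum_{0\le s,t<L}\frac{\varphi(\ell)}{\ell}\Bigl(\frac{[w]}{[v]}\Bigr)^{1/2}\widehat g_v\Bigr\|^2
\]
is bounded by the right side of \eqref{E:upper}.
\end{proposition}

\begin{proof}
Let \(r_v=\max_{0\le i<\ell}\|B_kU^ig_v-\widehat g_v\|\). By \eqref{E:B},
\[
B_kU^ig_v=\sum_j\omega(j-i)\,\Pi_kU^jg_v .
\]
The terms with \(0\le j<\ell\) add up to \(\widehat g_v\), with an error of norm at most \(C\ell^2/N_k\). Every other translate ends \(n\ge1\) sites beyond one side of the window. For \(n\le k/2\) we apply \eqref{E:gv} and Lemma~\ref{L:entropy}, or their mirror images, noting that \(m-1=k-\ell\ge3k/4\). For \(n>k/2\) we apply Lemma~\ref{L:local}(b). Minkowski's inequality gives
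\begin{equation}\label{E:rv}
\Bigl(\sum_{v\in A^m}[v]r_v^2\Bigr)^{1/2}
\le C\Bigl(\frac{\ell^2}{N_k}+\kappa^k+\sum_{n\ge1}\theta^{n/2}(h_{k-\ell}-h_{k+n})^{1/2}\Bigr).
\end{equation}

Averaging over \(i\) shows that
\[
\|(B_k-\ell)\widehat g_v/\ell\|\le r_v,\qquad
\|B_k(U^sg_v-\widehat g_v/\ell)\|\le2r_v .
\]
The spectral theorem gives \(\|\varphi(B_k)F-\varphi(\lambda)F\|\le\|(B_k-\lambda)F\|\). Using this with \(\lambda=\ell\) and \(\lambda=0\), we get
\[
\Bigl\|\varphi(B_k)U^sg_v-\frac{\varphi(\ell)}\ell\,\widehat g_v\Bigr\|\le3r_v .
\]

The sum of \(\Delta_{s,t}\) over \(0\le s,t<L\) telescopes to \(E_{0,0}-E_{L,0}-E_{0,L}+E_{L,L}\). So \(\sum\Delta_{s,t}e_w\) differs from \(e_w\) by at most \(3\theta^{L/2}\) in norm. The norm in the statement is therefore at most
\[
3\theta^{L/2}+3\sum_{0\le s,t<L}\theta^{(\ell-1)/2}r_v .
\]
If \(w\) has law \(\pi_k\), then \(v\) has law \(\pi_m\). At most \(\ell\) pairs \((s,t)\) give the same \(\ell\). By \eqref{E:rv} and the Minkowski and Cauchy--Schwarz inequalities, the quantity to be estimated is at most
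\[
C\Bigl(N_k^{-2}+\kappa^k+\sum_{\ell<2L}\sum_{n\ge1}\ell\,\theta^{(\ell+n)/2}\sum_{j=k-\ell}^{k+n-1}\iota_j\Bigr).
\]
A given \(\iota_j\) occurs only when \(\ell+n\ge|j-k|\), and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Let \(\chi(\lambda)=\dist(\lambda,\Z)\). Since
\[
D_k=\sum_w[w]\,\|\chi(B_k)e_w\|^2,
\]
Proposition~\ref{P:diag} with \(\varphi=\chi\) gives \eqref{E:upper}. For \eqref{E:lower}, we show that conditional dependence pushes spectral mass below \(1\). We must then control the part of this mass that lies near the integer \(0\).

\medskip\noindent\emph{Step 1: test functions.}
For a word \(z\) and letters \(x,y\), define
\[
p^-(x\mid z)=\frac{[xz]}{[z]},\qquad
p^+(y\mid z)=\frac{[zy]}{[z]},\qquad
J(xzy)=\frac{[xzy][z]}{[xz][zy]}-1 .
\]
The function \(J\) is bounded. It has mean zero in \(x\) under \(p^-(\cdot\mid z)\), and in \(y\) under \(p^+(\cdot\mid z)\). Put
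\[
\|J_z\|=\max_{x,y}|J(xzy)|,\qquad
J_z(\xi,\zeta)=\sum_{x,y}\xi(x)\zeta(y)J(xzy).
\]
Since \([xzy]=[z]\,p^-(x\mid z)\,p^+(y\mid z)(1+J(xzy))\), we have
\begin{equation}\label{E:iotaJ}
\iota_k=\E\log\bigl(1+J(X_1^{k+1})\bigr)\le\E J(X_1^{k+1})\le\sum_{z\in A^{k-1}}[z]\,\|J_z\|^2 .
\end{equation}

Let \(\Xi=\{a\one_b-1:b\in A\}\). These vectors span the zero-sum vectors in \(\mathbb R^A\), and their entries have absolute value between \(1\) and \(a\). The identity
\[
J(xzy)=J_z\bigl(\one_x-p^-(\cdot\mid z),\ \one_y-p^+(\cdot\mid z)\bigr)
\]
shows that
\begin{equation}\label{E:norm}
\|J_z\|\asymp\max_{\xi,\zeta\in\Xi}|J_z(\xi,\zeta)| .
\end{equation}

For \(u\in A^{k-2}\) and \(\xi,\zeta\in\Xi\), define the \emph{test function}
\begin{equation}\label{E:test}
f_u=f_u^{\xi,\zeta}=\sum_{x,y}\xi(x)\zeta(y)\Bigl(\frac{[u]}{[xuy]}\Bigr)^{1/2}e_{xuy}.
\end{equation}
Its value at \(xuy\) is \([u]^{1/2}\xi(x)\zeta(y)/[xuy]\). It belongs to \(\mathcal I_k\) and is localized on \([2,k-1]\). If \(z\in A^{k-1}\) has prefix \(u\) and suffix \(v\) of length \(k-2\), then summation over the words \(xzy\) gives the exact formula
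\begin{equation}\label{E:lagone}
\langle f_u^{\xi,\zeta},Uf_v^{\xi',\zeta'}\rangle
=\frac{([u][v])^{1/2}}{[z]}\,\zeta(z_{k-1})\,\xi'(z_1)\,J_z(\xi,\zeta').
\end{equation}
The coefficient of \(J_z\) has absolute value between \(1\) and \(C\).

Fix \(\xi,\zeta\). Let \(Q\) be the spectral projection of \(B_k\) for \([0,1/2)\), and put
\[
\delta_u=\|\chi(B_k)f_u\|,\qquad R_u=\|(B_k-1)f_u\|,\qquad \mu_u=\|Qf_u\|^2 .
\]
Then \(\delta_u\le R_u\) and \(\mu_u\le4R_u^2\). The coefficients in \eqref{E:test} are bounded, and \([u]\le C[xuy]\). Hence
\begin{equation}\label{E:delta}
\sum_u[u]\,\delta_u^2\le CD_k .
\end{equation}
Because \(\Pi_{k-1}f_u=0\), we may replace \(e_{xuy}\) by \(d_{xuy}\) in \eqref{E:test}. In the expansion \((B_k-1)f_u=\sum_{n\ne0}\omega(n)\Pi_kU^nf_u\), apply Lemma~\ref{L:entropy} or its mirror image for \(|n|\le k/2\), and Lemma~\ref{L:local}(b) for the other terms. This gives
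\begin{equation}\label{E:R}
\sum_u[u]R_u^2\le C(S_k+\kappa^k),\qquad S_k=\sum_{j\ge k}\theta^{(j-k)/2}\iota_j .
\end{equation}

\medskip\noindent\emph{Step 2: the mass near zero.}
We claim that
\begin{equation}\label{E:dual}
|\langle f_u,G\rangle|\le C\langle B_kG,G\rangle^{1/2}+C\kappa^k\|G\|,\qquad G\in L^2(\pi_k).
\end{equation}
We use a dual function, in the spirit of the biorthogonal sequences of linear interpolation theory. Let \(P(x,y)\ge c_0^2\) be the conditional probability of \((X_1,X_k)=(x,y)\), given the other coordinates in \([1-k,2k]\). Set
\[
\widetilde f=[u]^{-1/2}\one\{X_2^{k-1}=u\}\,\frac{\xi(X_1)\zeta(X_k)}{P(X_1,X_k)} .
\]
For a function \(F\) of \(X_{1-k}^{2k}\),
\[
\langle\widetilde f,F\rangle=[u]^{-1/2}\,\E\Bigl[\one\{X_2^{k-1}=u\}\sum_{x,y}\xi(x)\zeta(y)\,F|_{X_1=x,\,X_k=y}\Bigr].
\]
This vanishes if \(F\) does not depend on \(X_1\), or does not depend on \(X_k\). In particular, \(\widetilde f\) is centered, hence localized on \([2,k-1]\), and it is orthogonal to \(U^nG\) for \(0<|n|\le k\). The same formula gives \(\langle\widetilde f,G\rangle=\langle f_u,G\rangle\). By Lemma~\ref{L:local}(b),
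\[
|\sigma_{N_k}(G,\widetilde f)-\langle f_u,G\rangle|\le C\kappa^k\|G\| .
\]
Next, \(|\langle\widetilde f,U^n\widetilde f\rangle|\) is at most \(C\theta^{|n|}\) for \(|n|\le k-2\). For all other \(n\) it is at most \(C\theta^k\min\{1,\psi_{3k}(|n|)\}\). Thus \(\sigma_{N_k}(\widetilde f,\widetilde f)\le C\), and the Cauchy--Schwarz inequality for \(\sigma_{N_k}\) proves \eqref{E:dual}.

Take \(G=Qf_u\). Since \(\chi(\lambda)=\lambda\) on \([0,1/2)\),
\[
\langle B_kG,G\rangle=\langle\chi(B_k)f_u,Qf_u\rangle\le2\delta_uR_u .
\]
So \eqref{E:dual} and \(\delta_u\le R_u\) give
\begin{equation}\label{E:mu}
\delta_u^2+\mu_u^2\le C(\delta_uR_u+\kappa^k).
\end{equation}

\medskip\noindent\emph{Step 3: words without short periods.}
Call \(z\in A^{k-1}\) \emph{good} if \(z_2^{k-2}\) has no period \(p\le k/2+1\). A given period \(p\) has probability at most \(\theta^{k-3-p}\). The words that are not good therefore have total probability at most \(C\kappa^k\).

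Let \(z\) be good, with prefix \(u\) and suffix \(v\). Both contain \(z_2^{k-2}\), and two distinct occurrences of this word cannot start within distance \(k/2+1\). For \(0<|n|\le k/2\), it follows that the products \(f_uU^nf_u\) and \(f_vU^nf_v\) vanish identically. So does \(f_uU^nf_v\), unless \(n=1\). With \(F=f_u\pm f_v\), Lemma~\ref{L:local}(b) gives
\[
\langle(B_k-1)F,F\rangle=\pm2\omega(1)\langle f_u,Uf_v\rangle+O(\kappa^k).
\]
Choose the sign that makes the main term nonpositive. We have \(\omega(1)\ge1/2\), and
\[
1-\lambda\le\chi(\lambda)+\one_{[0,1/2)}(\lambda),\qquad\lambda\ge0 .
\]
By \eqref{E:lagone}, therefore,
\[
|J_z(\xi,\zeta)|\le C(\delta_u+\delta_v+\mu_u+\mu_v+\kappa^k).
\]
Square, average over \(z\), and sum over \(\xi,\zeta\in\Xi\). Combining \eqref{E:iotaJ}, \eqref{E:norm}, \eqref{E:mu}, \eqref{E:delta} and \eqref{E:R}, we obtain
\[
\iota_k\le C(D_kS_k)^{1/2}+C\kappa^k .
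\]

Choose \(\eta>0\) so small that \(\kappa_1=\theta^{1/2}/(1-\eta)\) lies in \((0,1)\). Then \(\iota_k\le\eta S_k+C(D_k+\kappa^k)\). Since \(S_k=\iota_k+\theta^{1/2}S_{k+1}\), this yields
\[
S_k\le\kappa_1S_{k+1}+C(D_k+\kappa^k).
\]
The sequence \(S_k\) is bounded and \(\iota_k\le S_k\). Iterating the last inequality proves \eqref{E:lower}. \qed

\subsection{Proof of Theorem \ref{T:limit}}

It suffices to consider functions \(\varphi\) as in Proposition~\ref{P:diag}. The bound in that proposition tends to zero, so
\[
\int\varphi\,d\nu_k=\sum_{0\le s,t<L}\frac{\varphi(\ell)}\ell\sum_w[w]\Bigl(\frac{[w]}{[v]}\Bigr)^{1/2}\sum_{i=0}^{\ell-1}\langle e_w,U^ig_v\rangle+o(1).
\]
The term indexed by \((s,t)\) is \(O(\theta^{\ell/2})\). We may therefore pass to the limit with \(s,t\) fixed.

For \(i\ne s\), the inner product vanishes unless \(w_{i+2}^{i+m-1}=w_{s+2}^{s+m-1}\). This event has probability at most \(\theta^{m-2}\), so these indices contribute \(o(1)\). By \eqref{E:gv}, the index \(i=s\) contributes \(\sum_w[w]\langle e_w,\Delta_{s,t}e_w\rangle\). Now
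\[
\sum_w[w]\langle e_w,E_{s,t}e_w\rangle
=\E\left[\frac{[X_1^{k-t}]}{[X_{s+1}^{k-t}]}\cdot\frac{[X_1^k]}{[X_1^{k-t}]}\right].
\]
Both factors lie in \([0,1]\). By martingale convergence, the first tends in \(L^1\) to a variable of mean \(q_s^-\). After a shift by \(U^{-k}\), the second tends in \(L^1\) to a variable of mean \(q_t^+\). By mixing, the expectation tends to \(q_s^-q_t^+\). Hence
\[
\int\varphi\,d\nu_k\longrightarrow\sum_{s,t\ge0}\frac{\varphi(s+t+1)}{s+t+1}\,(q_s^--q_{s+1}^-)(q_t^+-q_{t+1}^+),
\]
which is \(\int\varphi\,d\nu\). \qed

\subsection{Proof of Theorem \ref{T:rigid}}

Here \(N_k=\infty\), and constants may depend on the process.

We begin with \eqref{E:recursion}. Let \(X\) be Markov of order at most \(k\), and let \(B_{k+1}F=\lambda F\), with \(F\ne0\) and \(\lambda\notin\{0,1\}\). Then \(F\) is orthogonal to the constants and to \(\mathcal I_{k+1}\). So \(F=F_1+UF_2\), with \(F_1,F_2\) centered in \(L^2(\pi_k)\). Put \(G=F_1+F_2\), which differs from \(F\) by a coboundary. The Markov property gives
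\[
\lambda F=B_{k+1}G=\sum_{n\le0}\Pi_kU^nG+U\sum_{n\ge0}\Pi_kU^nG .
\]
The right side differs from \((B_k+1)G\) by a coboundary. Hence \((B_k+1-\lambda)G\) is a coboundary, and \((B_k+1-\lambda)B_kG=0\). Also \(\langle B_kG,G\rangle=\lambda\|F\|^2\ne0\). Thus \(\lambda-1\in\Spec B_k\). This proves \eqref{E:recursion} and (i)\(\Rightarrow\)(ii).

The implications (ii)\(\Rightarrow\)(iii)\(\Rightarrow\)(iv) are clear. Assume (iv), and choose \(\gamma\in(0,1)\) such that no \(\lambda\in\Sigma\) satisfies \(0<|\lambda-\ell|<\gamma\) with \(\ell\in\{1,2,3\}\). Put
\[
\eps_k=\sup\{|J(w)|:\ |w|>k\}.
\]
We have \(p^+(y\mid xz)-p^+(y\mid z)=p^+(y\mid z)J(xzy)\). So the continuity assumption gives \(\eps_k\downarrow0\), and \(X\) is Markov of finite order if some \(\eps_k\) vanishes. By telescoping, for any word \(z^*\),
\begin{equation}\label{E:telescope}
|p^+(y\mid z^*z)-p^+(y\mid z)|\le\eps_{|z|+1}+\cdots+\eps_{|z|+|z^*|},
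\end{equation}
and the mirror inequality holds for \(p^-\).

Suppose, for a contradiction, that every \(\eps_k\) is positive. A first-order analysis will confine the dominant dependence to alternating words. A second-order computation will then exclude those as well.

\medskip\noindent\emph{Step 1: consequences of the gaps.}
Let \(\rho_k\) be the maximum of
\[
\sum_{j\notin[0,\ell-1]}\|\Pi_{k+\ell-1}U^jf\|
\]
over \(\ell\in\{1,2,3\}\) and all test functions \(f\) of the form \eqref{E:test}. By \eqref{E:telescope}, for \(j\ge1\),
\begin{equation}\label{E:predict}
|\E(f_u\mid X_{1-j}^{k-1})|\le C(\eps_k+\cdots+\eps_{k+j-1})\,[u]^{-1/2}\one\{X_2^{k-1}=u\}.
\end{equation}
Write \(K=k+\ell-1\). By \eqref{E:predict}, its mirror image, and Lemma~\ref{L:local}(a), a translate ending \(n\le K/2\) sites beyond \([1,K]\) contributes at most \(Cn\theta^{n/2}\eps_k\). Lemma~\ref{L:local}(b) covers the other translates. Therefore
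\begin{equation}\label{E:rho}
\rho_k\le C(\eps_k+\kappa^k).
\end{equation}

Let \(f,g\) be test functions, with block sums \(\widehat f,\widehat g\in L^2(\pi_K)\). By \eqref{E:B}, \(\|(B_K-\ell)\widehat f\|\le\ell\rho_k\). Every eigenvalue \(\mu\) of \(B_K-\ell\) satisfies \(|\mu|\le\mu^2/\gamma\), so
\[
|\langle(B_K-\ell)\widehat f,\widehat g\rangle|
\le\gamma^{-1}\|(B_K-\ell)\widehat f\|\,\|(B_K-\ell)\widehat g\|\le C\rho_k^2 .
\]
Put \(\Gamma_n=\langle f,U^ng\rangle+\langle g,U^nf\rangle\). The inner product on the left equals
\[
\ell^2\sigma_\infty(f,g)-\ell\langle\widehat f,\widehat g\rangle=\ell V_\ell,
\qquad V_\ell=\sum_{n\ge1}\min(n,\ell)\Gamma_n .
\]
Since \(\Gamma_1=2V_1-V_2\) and \(\Gamma_2=2V_2-V_1-V_3\), we conclude that
\begin{equation}\label{E:Gamma}
|\Gamma_1|+|\Gamma_2|\le C\rho_k^2 .
\end{equation}

\medskip\noindent\emph{Step 2: recovering \(J\).}
Let \(z\in A^{k-1}\) have prefix \(u\) and suffix \(v\), and take \(f=f_u^{\xi,\zeta}\) and \(g=f_v^{\xi',\zeta'}\). Call a word \emph{alternating} if it has period two and is not constant.

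If \(z\) does not have period two, then \(\langle g,Uf\rangle=0\). If \(z\) is constant, we can take \(g=f\), and then \(\Gamma_1=2\langle f,Uf\rangle\). In both cases \eqref{E:lagone}, \eqref{E:norm} and \eqref{E:Gamma} give
\begin{equation}\label{E:nonalt}
\|J_z\|\le C\rho_k^2\qquad\text{if } z\in A^{k-1}\text{ is not alternating}.
\end{equation}

Now let \(z\) be alternating, and let \(z'\) be obtained by exchanging its two letters. Denote the first and last letters of \(z\) by \(\lb,\lc\), and those of \(z'\) by \(\lb',\lc'\). Thus
\[
z=u\lc=\lb v,\qquad z'=v\lc'=\lb'u .
\]
Put \(r=[z']/[z]\), so that \(r\asymp1\). Applying \eqref{E:lagone} to both terms of \(\Gamma_1\), we find
\[
\frac{J_z(\xi,\zeta')}{\xi(\lb')\zeta'(\lc')}+\frac{J_{z'}(\xi',\zeta)}{r\,\xi'(\lb)\zeta(\lc)}=O(\rho_k^2).
\]
The two fractions involve independent choices of vectors in \(\Xi\). Hence there is a number \(t\) such that
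\begin{equation}\label{E:t}
\begin{aligned}
J_z(\xi,\zeta)&=t\,\xi(\lb')\zeta(\lc')+O(\rho_k^2),\\
J_{z'}(\xi,\zeta)&=-rt\,\xi(\lb)\zeta(\lc)+O(\rho_k^2).
\end{aligned}
\end{equation}
By bilinearity, this holds for all bounded zero-sum vectors \(\xi,\zeta\).

Let \(n\) be even, with \(2\le n\le k-3\). Let \(W\) be the alternating word of length \(k-2+n\) that begins with \(z\). It ends with \(z'\). For \(f=f_u^{\xi,\zeta}\), summation over the words \(xWy\) gives
\begin{equation}\label{E:even}
\langle f,U^nf\rangle=\frac{[u][W]}{[z][z']}\,\xi(\lb')\zeta(\lc)\,\Theta_n,
\end{equation}
where
\begin{gather*}
\Theta_n=\sum_{x,y}\xi(x)\zeta(y)\,\alpha(x)\beta(y)\bigl(1+J(xWy)\bigr),\\
\alpha(x)=\frac{p^-(x\mid W)}{p^-(x\mid z)},\qquad
\beta(y)=\frac{p^+(y\mid W)}{p^+(y\mid z')}.
\end{gather*}
For \(n=2\), the word \(W\) is \(Z=z\lc'=\lb z'\). The fraction in \eqref{E:even} is then comparable to \(1\), and
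\begin{equation}\label{E:ab}
\alpha(x)=1+J(xz\lc'),\qquad\beta(y)=1+J(\lb z'y).
\end{equation}
Since \(\xi\) and \(\zeta\) sum to zero, \(\Theta_2=J_Z(\xi,\zeta)+O(\eps_k^2)\). The bound on \(\Gamma_2\), with \(g=f\), now gives \(\|J_Z\|\le C(\rho_k^2+\eps_k^2)\). This covers every alternating word of length \(k\). The other words of length \(k\) are covered by \eqref{E:nonalt} with \(k+1\) in place of \(k\). Hence
\begin{equation}\label{E:boot}
\eps_{k+1}\le C\sup_{j\ge k}(\rho_j^2+\eps_j^2).
\end{equation}

\medskip\noindent\emph{Step 3: rapid decay.}
By \eqref{E:rho} and \eqref{E:boot}, \(\eps_{k+1}\le C\eps_k^2+C\kappa^k\). Since \(\eps_k\to0\), it follows that \(\eps_k\le C\kappa^k\). By \eqref{E:telescope}, the conditional law of \(X_0\) given the past is then strictly positive and H\"older continuous. A stationary process with this property is a Gibbs measure for a H\"older potential and is exponentially \(\psi\)-mixing:
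\begin{equation}\label{E:psi}
\psi_j(n)\le C\kappa^{n-j},\qquad n\ge j\ge1 ;
\end{equation}
see \cite[Chapter~1]{Bowen}.

Write \(\eps=\eps_k\), and let \(\tO(\eps^p)\) denote a quantity bounded by \(C\eps^p\log^C(1/\eps)\). Exponential decay gives \(k\le C\log(1/\eps)\), and
\[
\eta_k:=\sum_{j\ge k}\eps_j\le\sum_{j\ge k}\min\{\eps,C\kappa^j\}=\tO(\eps).
\]
By \eqref{E:predict} and \eqref{E:psi}, the \(j\)th term in the definition of \(\rho_k\) is at most \(C\min\{\eta_k,\kappa^{|j|-k}\}\). So \(\rho_k=\tO(\eps)\), and \eqref{E:boot} gives \(\eps_{k+1}=\tO(\eps^2)\). Applying these estimates at successive lengths, we obtain
\begin{equation}\label{E:orders}
\eta_k,\rho_k=\tO(\eps),\qquad
\eta_{k+1},\rho_{k+1}=\tO(\eps^2),\qquad
\eta_{k+2}=\tO(\eps^4).
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound for the variance.}
Let \(\mathcal T_k\) be the orthogonal complement in \(L^2(\pi_k)\) of the constants and of the coboundaries \(G-UG\), \(G\in L^2(\pi_{k-1})\). This space is invariant under \(B_k\) and contains \(\mathcal I_k\).

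Let \(F\in\mathcal T_k\). The operator \(\Pi_{k-1}U\) on \(L^2(\pi_{k-1})\) is an irreducible stochastic matrix with invariant law \(\pi_{k-1}\). As in Gordin's method \cite{Gordin}, we solve the Poisson equation \(G-\Pi_{k-1}UG=\Pi_{k-1}F\) and put \(F'=F+UG-G\). Then
\[
\Pi_{k-1}F'=0,\qquad\|F'\|\ge\|F\|,\qquad\sigma_\infty(F',F')=\sigma_\infty(F,F).
\]
By \eqref{E:telescope}, \(|\E(F'\mid X_{1-n}^{k-1})|\le C\eta_k\,\Pi_{k-1}|F'|\) for all \(n\ge1\). Together with \eqref{E:psi}, this gives
\[
|\langle F',U^nF'\rangle|\le C\min\{\eta_k,\kappa^{n-k}\}\|F'\|^2 .
\]
Summing over \(n\), we see that \(B_k\ge1-\tO(\eps)\) on \(\mathcal T_k\). There is no eigenvalue in \((1-\gamma,1)\). Hence, for large \(k\),
\begin{equation}\label{E:geone}
\sigma_\infty(F,F)\ge\|F\|^2,\qquad F\in\mathcal T_k .
\end{equation}

\medskip\noindent\emph{Step 5: a test function that violates \eqref{E:geone}.}
For large \(k\) we have \(\eps_{k+1}<\eps\). So \(\|J_z\|=\eps\) for some \(z\in A^{k-1}\). By \eqref{E:nonalt} and \eqref{E:orders}, this word is alternating, and \(|t|\asymp\eps\) in \eqref{E:t}.

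Apply \eqref{E:t} at the next length, to \(Z=z\lc'\) and \(Z'=z'\lc\). It gives a number \(t'\) with
\[
J_Z(\xi,\zeta)=t'\xi(\lb')\zeta(\lc)+\tO(\eps^4).
\]
Exchanging the roles of \(z\) and \(z'\) also exchanges \(Z\) and \(Z'\). It multiplies each of \(t,t'\) by a negative factor of modulus comparable to \(1\). We may therefore assume that \(t'\le0\). Fix \(\xi,\zeta\in\Xi\), and let \(f=f_u^{\xi,\zeta}\).

For odd \(n\le k-3\), two copies of \(u\) at distance \(n\) are incompatible, so \(\langle f,U^nf\rangle=0\). For even \(n\le k-3\), the word \(W\) begins and ends with \(Z\). By \eqref{E:telescope}, the formulas \eqref{E:ab} remain valid up to \(O(\eta_{k+1})\). Using the mean-zero properties of \(J\) and \eqref{E:t}, we get
\begin{align*}
\sum_x\xi(x)\alpha(x)&=J_z\bigl(\xi,\one_{\lc'}-p^+(\cdot\mid z)\bigr)+\tO(\eps^2)\\
&=t\,\xi(\lb')\bigl(1-p^+(\lc'\mid z)\bigr)+\tO(\eps^2),\\
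\sum_y\zeta(y)\beta(y)&=J_{z'}\bigl(\one_{\lb}-p^-(\cdot\mid z'),\zeta\bigr)+\tO(\eps^2)\\
&=-rt\,\zeta(\lc)\bigl(1-p^-(\lb\mid z')\bigr)+\tO(\eps^2).
\end{align*}
The quantity \(\Theta_n\) is the product of these two sums, plus \(J_W(\xi,\zeta)\), plus \(O(\eta_k\eps_{k+1})\). Consequently, uniformly in \(n\),
\[
\xi(\lb')\zeta(\lc)\,\Theta_n\le-c\eps^2+\xi(\lb')\zeta(\lc)J_W(\xi,\zeta)+\tO(\eps^3).
\]
The middle term on the right is bounded above by \(\tO(\eps^4)\). For \(n=2\) this holds because \(t'\le0\), and for \(n\ge4\) it follows from \eqref{E:orders}. By \eqref{E:even}, all these even lags have negative covariance when \(k\) is large. Keeping only \(n=2\), we find
\begin{equation}\label{E:near}
\sum_{n=1}^{k-3}\langle f,U^nf\rangle\le-c\eps^2 .
\end{equation}

It remains to treat \(n\ge k-2\). Put
\[
f^+=\E(f\mid X_{-1}^{k-1}),\qquad f^-=\E(f\mid X_2^{k+2}).
\]
First condition \(U^nf\) on \(X_1^{n+k-1}\), and then condition \(f\) on \(X_2^{n+k-1}\). By \eqref{E:telescope} and its mirror image,
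\[
\langle f,U^nf\rangle=\langle f,U^nf^+\rangle+O(\eta_{k+2})=\langle f^-,U^nf^+\rangle+O(\eta_{k+2}).
\]
By \eqref{E:predict}, the centered functions \(f^\pm\) are bounded in absolute value by \(C\eps[u]^{-1/2}\one\{X_2^{k-1}=u\}\). Using finite energy for \(n<k+4\) and \eqref{E:psi} for \(n\ge k+4\), we get
\[
|\langle f^-,U^nf^+\rangle|\le C\eps^2\theta^k\kappa^{n-k},\qquad
|\langle f,U^nf\rangle|\le C\kappa^{n-k}.
\]
Therefore
\[
\sum_{n\ge k-2}|\langle f,U^nf\rangle|
\le C\eps^2\theta^k+C\sum_{n\ge k-2}\min\{\eta_{k+2},\kappa^{n-k}\}=o(\eps^2).
\]
With \eqref{E:near}, this gives \(\sigma_\infty(f,f)<\|f\|^2\) for large \(k\). Since \(f\in\mathcal I_k\subset\mathcal T_k\), it contradicts \eqref{E:geone}. Hence some \(\eps_k\) vanishes, and (i) holds. \qed

\section{Applications}

We consider non-Markov relatives of the two models in \cite{A26}. In both, \(B_k\) is the Green--Kubo operator.

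\subsection{A two-state chain observed with noise}

Let \(Y\) be the symmetric stationary chain on \(\{-1,1\}\) with \(\E Y_0Y_1=\rho\), where \(0<|\rho|<1\). For \(Y\) itself, \(q_n^\pm=q^n\) with \(q=(1+\rho^2)/2\). Theorem~\ref{T:limit} gives
\[
\nu\{0\}=q,\qquad\nu\{\ell\}=(1-q)^2q^{\ell-1},\quad\ell\ge1 .
\]

Now let \(X_t=Y_tS_t\), where the signs \(S_t\) are i.i.d., independent of \(Y\), and of mean \(s\in(0,1)\). This process has finite energy. Also \(\psi_k(n)\le|\rho|^{n-k+1}\) for \(n\ge k\), so \(\tau_k=O(k)\). Bayes' formula gives \(\E(X_{t+1}\mid X_1^t)=s\rho\tanh L_t\), where \(L_0=0\) and
\[
L_{t+1}=\artanh(\rho\tanh L_t)+X_{t+1}\artanh s .
\]
The map \(L\mapsto\artanh(\rho\tanh L)\) is injective and has Lipschitz constant \(|\rho|\). Changing \(X_1\) therefore changes the prediction of \(X_{t+1}\) by an amount that is nonzero and \(O(|\rho|^t)\). So \(X\) depends continuously on its past, but has no finite Markov order.

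By Theorem~\ref{T:main}, \(D_k\) decays exponentially. By Theorem~\ref{T:rigid}, the eigenvalues nevertheless accumulate at one of \(1,2,3\), however weak the noise.

\subsection{Binary autoregressions}

Let \(\sum_{j\ge1}|b_j|<1\). Independently at each site \(t\), set \(X_t=\operatorname{sgn}(b_j)X_{t-j}\) with probability \(|b_j|\), and otherwise draw a fair sign. Every chain of copies ends almost surely. This defines a stationary sequence with trivial past tail, for which
\[
\PP(X_0=x\mid X_t,\ t<0)=\frac12\Bigl(1+x\sum_{j\ge1}b_jX_{-j}\Bigr),\qquad x=\pm1 .
\]
We claim that
\begin{equation}\label{E:AR}
1+\sum_{k\ge1}\min(k,n)D_k\ \asymp\ 1+\sum_{j\ge1}\min(j,n)b_j^2 .
\end{equation}
To prove this, we check the hypotheses of Corollary~\ref{C:excess} and estimate \(h_k-h\).

\medskip\noindent\emph{Finite energy.}
Put \(b_0=1\), and \(b_j=0\) for \(j<0\). The conditional log-odds of \(X_0\) given all other coordinates is a sum over the transition factors at times \(t\ge0\). The term at time \(t\) is \(O(|b_t|)\), so \eqref{E:FE} holds. Flipping \(X_i\), \(i\ne0\), changes the log-odds by at most \(C\gamma_i\), where \(\gamma_i=\sum_t|b_tb_{t-i}|\) is summable in \(i\).

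\medskip\noindent\emph{Range.}
Let \(r_n=0\) for \(n<0\), \(r_0=1\), and \(r_n=\sum_{j\ge1}|b_j|r_{n-j}\) for \(n\ge1\). This sequence is summable. If the construction is run with the same choices from two pasts that end at \(t\) and differ only there, then the results differ at \(t+n\) with probability \(r_n\).

For \(w\in A^k\), let \(\one_w=\one\{X_1^k=w\}\). The conditional expectation of \(U^n\one_w\) given \((X_t)_{t\le n}\) is at most \(M_k[w]\), where
\[
M_k=\exp\Bigl(C\sum_{i=1}^k\sum_{j\ge i}|b_j|\Bigr)=e^{o(k)} .
\]
Flipping \(X_s\), \(s\le n\), changes it by at most \(CM_k[w]\sum_{j=1}^k|b_{n+j-s}|\). Let \(\partial_t\) denote the martingale difference at time \(t\) for the filtration of \(X\). The coupling gives
\[
|\partial_tU^n\one_w|\le CM_k[w]\sum_{j=1}^kr_{n+j-t},\qquad t\le n .
\]
Also \(\E|\partial_t\one_v|\le2[v]\) for \(1\le t\le k\). Expanding \(\Cov(\one_v,U^n\one_w)\) in martingale differences, we obtain
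\[
\psi_k(n)\le CM_k^2\sum_t\sum_{i,j=1}^kr_{i-t}\,r_{n+j-t},\qquad n\ge k .
\]
Thus \(\tau_k\le k+Ck^2M_k^2=e^{o(k)}\).

\medskip\noindent\emph{Entropy.}
Let \(S=\sum_{j\ge k}b_jX_{-j}\) and \(\Lambda=\sum_{j\ge k}b_j^2\). The transition probabilities are bounded away from zero, so
\[
h_k-h\asymp\|S-\E(S\mid X_{1-k}^{-1})\|^2 .
\]
This is at most \(C\Lambda\), because the covariances of \(X\) are summable.

For the reverse bound, let \(\widetilde X_i\) be \(X_i\) divided by the conditional probability of its value given all other coordinates. Then \(\widetilde X_i\) is orthogonal to every function of the other coordinates, and \(\E\widetilde X_iX_i=2\). It follows that \(|\E\widetilde X_0\widetilde X_i|\le C\gamma_i\). Hence \(V=\sum_{j\ge k}b_j\widetilde X_{-j}\) satisfies
\[
\|V\|^2\le C\Lambda,\qquad\langle V,\,S-\E(S\mid X_{1-k}^{-1})\rangle=2\Lambda .
\]
The Cauchy--Schwarz inequality gives \(h_k-h\ge c\Lambda\), and \eqref{E:AR} follows from \eqref{E:excess} and Corollary~\ref{C:excess}.

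\medskip
For example, fix \(0<\alpha<1/2\) and a small \(c>0\). Take \(b_j=cj^{-\alpha}\) when \(j\) is a power of two, and \(b_j=0\) for all other \(j\ge1\). Every Green--Kubo series converges absolutely, the excess entropy is infinite, and both sides of \eqref{E:AR} have order \(n^{1-2\alpha}\). For general coefficients, Theorem~\ref{T:rigid} shows that \(\Sigma\) has no accumulation point exactly when only finitely many \(b_j\) are nonzero.

\section{Conclusion}

For finite-energy sequences and the horizons of Corollary~\ref{C:excess}, the spectrum of overlapping windows is asymptotically integer. The mean-square defect determines the growth of \(H(X_1^n)-nh\) up to constants. Under the additional range and continuity assumptions of Theorem~\ref{T:rigid}, the set of eigenvalues alone decides whether the memory is finite.

Several questions remain open. The weights in \(\nu_k\) involve eigenfunctions, and we do not know whether the eigenvalues alone determine the finiteness of the excess entropy. Remark~\ref{R:walk} shows that the defects \(D_k\) do not determine its exact value. We also do not know whether a gap at the single eigenvalue \(1\) suffices in Theorem~\ref{T:rigid}. Finally, our test functions change the end letters of a word freely, so processes with forbidden words would require a different construction.

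\end{document}
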